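# A Sharp Convergence Criterion for Weighted Least-Change Diagonal Quasi-Newton Algorithms With Application to Nonconvex Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Diagonal quasi-Newton algorithms make the least change to a diagonal matrix, measured with a weight $w$, that satisfies the weak secant equation. For weights between the identity weight and the DFP-like weight, we determine when such an algorithm converges with no upper bound imposed on the matrix. Positivity is kept either by a lower bound or, with no safeguard at all, by a barrier measure whose weight behaves like $\sqrt b$ near zero. If $\int^\infty w(b)^{-2}db=\infty$, then Wolfe steps give $\liminf\|g_k\|=0$ for every objective that is bounded below and has a Lipschitz gradient, convex or not. This covers the unmodified 1999 square-root update of Zhu, Nazareth and Wolkowicz. If the integral is finite and the Armijo constant is at most $1/4$, the algorithm can stall on a strongly convex function of four variables with a Lipschitz gradient. On strongly convex functions we also find the worst-case rate for every such weight, up to a constant in the exponent. Finally, any positive trace penalty removes the integral condition and gives R-linear convergence under strong convexity.

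**INDEX TERMS** Nonlinear least squares, quasi-Newton, diagonal updating, weak secant equation, global convergence, worst-case rate.

## I. INTRODUCTION

We consider the minimization of a smooth function $f:\mathbb R^n\to\mathbb R$. The motivating case is the nonlinear least-squares (NLS) problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12\|r(x)\|^2, \tag{1}$$

with gradient $g=J^Tr$, where $J$ is the Jacobian of $r$. For large $n$, an inexpensive iteration is $x_{k+1}=x_k-\alpha_kB_k^{-1}g_k$ with $B_k$ diagonal. Write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The next matrix is taken as close as possible to $B_k$ subject to the weak secant equation

$$s_k^TB_{k+1}s_k=\gamma_k, \tag{2}$$

where $\gamma_k$ is $s_k^Ty_k$ or a structured approximation of it.

Equation (2) is due to Dennis and Wolkowicz [2]. Zhu, Nazareth and Wolkowicz [3] derived two diagonal updates from it, by minimizing the Frobenius change in $B$ and in $B^{1/2}$. Later variants use a trace penalty [4], the Byrd–Nocedal measure [5], or a weighted Frobenius norm [6]. Diagonal schemes that exploit the structure of (1) appear in [7], [8].

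The convergence analyses of weak secant diagonal methods known to us control the entries by an additional device, such as clipping, resetting, damping or skipping; see, for example, [8], [9]. The recent bounds of Li and Yuan [10] concern a different family, built from coordinatewise secant ratios.

Yahaya *et al.* [1] combined a weight, a trace penalty and a damping factor, with the aim of proving R-linear convergence without safeguards. Their update can lose positivity (Remark 1), so the question behind their work remains. *Which weights give convergence without safeguards, and what does the trace penalty contribute?*

For full matrices, Powell [11] proved that BFGS with Wolfe steps converges on convex functions; see also [12]. However, BFGS can fail on nonconvex functions [13], [14], and DFP can fail on strongly convex ones [15].

We answer the question for the *admissible* updates of Section II. These are the weighted Frobenius update with a lower bound, and safeguard-free barrier updates whose weight is comparable to $\sqrt b$ near zero. All objectives have Lipschitz gradients. The contributions are as follows.

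1. Without a trace penalty, the condition
$$\int_1^\infty \frac{db}{w(b)^2}=\infty \tag{3}$$
gives $\liminf\|g_k\|=0$ under Wolfe steps on nonconvex functions that are bounded below. If (3) fails and the Armijo constant is at most $1/4$, the algorithm can stall on a strongly convex function.
2. Under the same restriction on the Armijo constant, the worst-case error on strongly convex functions without a trace penalty is $\exp(-\Theta(\Lambda(k)))$. The function $\Lambda$ is given explicitly in terms of $w$.
3. A positive trace penalty makes (3) unnecessary. It gives R-linear convergence under strong convexity. With Wolfe steps and a bounded level set, it also gives an $O(\epsilon^{-2}\log\epsilon^{-1})$ iteration bound without convexity.
4. Without a trace penalty, the Frobenius update with weight $B_k^p$, $\frac12<p\le1$, can stall under Wolfe steps even on a diagonal linear least-squares problem.

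Section II states the algorithm and Section III proves convergence. Section IV constructs the worst-case problems and treats the robot model of [1]. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

## II. DESIGN AND STATEMENT OF THE ALGORITHM

A *weight* is a $C^1$ function $w:(0,\infty)\to(0,\infty)$ with

$$w(1)=1,\qquad 0\le b\,w'(b)/w(b)\le 1 .$$

Thus $w$ is nondecreasing and $w(b)/b$ is nonincreasing. The extreme cases $w=1$ and $w=b$ are the choices $W_k=I$ and $W_k=B_k$ of [1]. Put $\omega(b)=w(b)^2/b$.

For $B_k=\operatorname{diag}(b_k^i)$, define

$$u_k^i=\frac{(s_k^i)^2}{\|s_k\|^2},\qquad q_k=\sum_i u_k^ib_k^i,\qquad t_k=\frac{\gamma_k}{\|s_k\|^2}.$$

Within one iteration we drop $k$ and write $b_i$, $b_i^+$, $u_i$. Given $\tau\ge0$, the new entries solve

$$\min_{b^+}\ \sum_i \frac{b_i^2}{w(b_i)^2}\,\varphi\Big(\frac{b_i^+}{b_i}\Big)+\tau\sum_i b_i^+\quad\text{s.t.}\quad \sum_i u_ib_i^+=t. \tag{4}$$

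We consider two choices of $\varphi$.

**Choice F (Frobenius).** Take $\varphi(v)=\frac12(v-1)^2$, so that (4) is the variational problem of [1]. We add the constraints $b_i^+\ge\underline b$ for a fixed $\underline b\in(0,1)$, require $B_0\succeq\underline bI$, and keep $B_{k+1}=B_k$ if $t_k\le\underline b$.

**Choice B (barrier).** Fix $a\ge1$, and take $\varphi(1)=0$ and $\varphi'(v)=a(1-v^{-1/a})$ for $v>0$. These are power divergences [16], and they agree with Choice F to second order at $v=1$. No bound is imposed and no update is skipped.

Two cases of Choice B are familiar. For $a=1$ and $w=b$, the first sum in (4) is the Byrd–Nocedal measure of $B_k^{-1}B_{k+1}$, up to a constant. For $a=2$ and $w=\sqrt b$, it is $2\|B_{k+1}^{1/2}-B_k^{1/2}\|_F^2$, so $\tau=0$ gives the square-root update of [3].

*Lemma 1: Let $t>\underline b$ in Choice F, or $t>0$ in Choice B. Then (4) has a unique solution. It is characterized by (2) and, for some $\lambda\in\mathbb R$,*

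$$b_i^+=b_i\,\Phi\big((\lambda u_i-\tau)\,\omega(b_i)\big). \tag{5}$$

*In Choice B, $\Phi(z)=(1-z/a)^{-a}$ for $z<a$. In Choice F, $\Phi(z)=1+z$, and values in (5) below $\underline b$ are replaced by $\underline b$.*

*Proof:* The objective is strictly convex, the constraints are linear, and (5) is the optimality condition. As $\lambda$ increases through its domain, $\sum_iu_ib_i^+$ moves continuously to $+\infty$, from $\underline b$ in Choice F and from $0$ in Choice B. Hence it takes the value $t$. □

An update therefore requires only the solution of one monotone scalar equation. In Choice B, Bernoulli's inequality gives

$$1/\Phi(z)\ge1-z\qquad(z<a). \tag{6}$$

We call an update *admissible* if it is Choice F, or if it is Choice B with

$$0<\inf_{0<b\le1}\omega(b)\le\sup_{0<b\le1}\omega(b)<\infty. \tag{7}$$

Condition (7) does not restrict the growth at infinity. For example, $w(b)^2=b\,((1+b)/2)^{2p-1}$ satisfies it for every $p\in[0,1]$.

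Fix $0<\varsigma_1<\varsigma_2<1$. The line search conditions are

$$f_{k+1}\le f_k+\varsigma_1g_k^Ts_k, \tag{8}$$

$$g_{k+1}^Ts_k\ge\varsigma_2\,g_k^Ts_k. \tag{9}$$

A *Wolfe step* satisfies both. It is a *strong Wolfe step* if also $|g_{k+1}^Ts_k|\le\varsigma_2|g_k^Ts_k|$. *Armijo backtracking* takes the first step length in $1,\frac12,\frac14,\dots$ that satisfies (8).

**Algorithm 1** Weighted Least-Change Diagonal Algorithm

**Input:** $x_0$, a positive diagonal matrix $B_0$, a weight $w$, $\tau\ge0$, and Choice F or B. Set $k=0$.

**Step 1:** If $g_k=0$, stop. Otherwise set $d_k=-B_k^{-1}g_k$.

**Step 2:** Set $x_{k+1}=x_k+\alpha_kd_k$ with a Wolfe step. If $f$ is strongly convex, Armijo backtracking may be used instead.

**Step 3:** Choose $\gamma_k\in[\frac12s_k^Ty_k,\ 2s_k^Ty_k]$, for instance $\gamma_k=s_k^Ty_k$.

**Step 4:** Compute $B_{k+1}$ from (4), increase $k$, and go to Step 1.

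For (1), the structured curvature used in [1], [8] is

$$\begin{aligned}\gamma_k^{\rm str}&=\|J_{k+1}s_k\|^2+r_{k+1}^T(J_{k+1}-J_k)s_k\\&=s_k^Ty_k+\|J_{k+1}s_k\|^2-(r_{k+1}-r_k)^TJ_ks_k.\end{aligned} \tag{10}$$

It may be used whenever it lies in the interval of Step 3. If $f$ is strongly convex and $J$ is bounded and Lipschitz on the level set, this holds for all large $k$. Indeed, (10) is then $s_k^Ty_k+O(\|s_k\|^3)$, while (8) and strong convexity give $\|s_k\|^2=O(f_k-f_{k+1})\to0$.

*Remark 1: Some provision for positivity is needed. Take $n=1$, $f=hx^2/2$ and $b_0=1$. The update [1, (22)], with damping factor $\nu_2$, gives $b_1=\nu_2+h-1$. This is negative if $h<1-\nu_2$. The lower bound in [1, Lemma 4] therefore fails as printed, and the implementation in [1, Remark 2] changes the direction in this situation.*

## III. CONVERGENCE ANALYSIS

*Assumption 1: $f\in C^1(\mathbb R^n)$ is bounded below, and $g$ is $L$-Lipschitz on $\chi=\{x:f(x)\le f(x_0)\}$.*

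*Assumption 2: $f$ is $\nu$-strongly convex with minimum value $f^*$, and $g$ is $L$-Lipschitz on $\mathbb R^n$.*

Assumption 2 implies Assumption 1. Under Assumption 1 we have $0<t_k\le M:=2L$. Under Assumption 2 we also have $t_k\ge m:=\nu/2$.

We consider runs that do not stop. In this section, the positive constants $c,C,C_1,\dots$ may depend on $n$, $B_0$, $L$, $\nu$ and the parameters of the algorithm, but not on $k$.

Define $N(\beta)=\int_1^\beta b\,w(b)^{-2}db$. Since $w(b)\le b$ for $b\ge1$, the function $N$ maps $[1,\infty)$ onto $[0,\infty)$. Let $\hat b=N^{-1}$ and

$$\Lambda(k)=\int_0^k\frac{dv}{\hat b(v)}=\int_1^{\hat b(k)}\frac{db}{w(b)^2}. \tag{11}$$

Then $\Lambda(k)=o(k)$, and $\Lambda(k)\to\infty$ exactly when (3) holds.

*Lemma 2: Under Assumption 1, Wolfe steps satisfy*

$$\alpha_k\ge\frac{1-\varsigma_2}{2}\,\frac{q_k}{t_k},\qquad f_k-f_{k+1}\ge c\,\frac{q_k}{t_k}\,\frac{\|g_k\|^2}{\|B_k\|}. \tag{12}$$

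*Under Assumption 2, either line search gives*

$$f_k-f^*\le(f_0-f^*)\exp\Big(-c\sum_{j<k}\frac{\min\{1,q_j\}}{\|B_j\|}\Big). \tag{13}$$

*Proof:* We have $-g_k^Ts_k=q_k\|s_k\|^2/\alpha_k$. By (9),

$$(1-\varsigma_2)(-g_k^Ts_k)\le s_k^Ty_k\le2t_k\|s_k\|^2, \tag{14}$$

which gives the bound on $\alpha_k$. By (8), $f_k-f_{k+1}\ge\varsigma_1\alpha_k\|g_k\|^2/\|B_k\|$. This proves (12).

Under Assumption 2, (8) holds for every step length up to $2(1-\varsigma_1)q_k/L$. Hence both line searches give $\alpha_k\ge c\min\{1,q_k\}$. Now (13) follows from $\|g_k\|^2\ge2\nu(f_k-f^*)$. □

The next lemma says that the largest entry can grow only on steps that also reduce $f$. Put $\bar b_k=\max\{1,\|B_0\|,\dots,\|B_k\|\}$.

*Lemma 3: Let Assumption 1 hold and let the update be admissible. There are constants $\bar\lambda$, $C_1$ and $C$ such that:*

*(i) every multiplier in (5) satisfies $\lambda_k\le\bar\lambda$;*

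*(ii) if $\tau>0$, then $\|B_k\|\le\max\{\|B_0\|,M\bar\lambda/\tau\}$;*

*(iii) if $\bar b_k\ge C_1$, then $\int_{\bar b_k}^{\bar b_{k+1}}w(b)^{-2}db\le Cq_k/\bar b_k$;*

*(iv) $N(\bar b_k)\le C(k+1)$.*

*Proof:* Skipped updates change nothing, so consider an update given by (5). We use $u_ib_i^+\le t\le M$ and $u_ib_i\le q$.

(i) Choose $j$ with $u_j\ge1/n$. If $\lambda u_j\le\tau$, then $\lambda\le n\tau$. Otherwise $b_j<b_j^+\le nM$. In Choice F this gives $\lambda u_j-\tau\le nM/w(\underline b)^2$. In Choice B the argument of $\Phi$ is less than $a$, so $\lambda u_j-\tau<a/\inf_{b\le nM}\omega(b)$. This bound is finite by (7).

(ii) If $b_i^+>b_i$, then $u_i>\tau/\bar\lambda$. Hence $b_i^+\le M\bar\lambda/\tau$.

For the remaining parts, consider an entry that increases from $b$ to $b^+$, and let $u$ be the corresponding $u_i$. Directly in Choice F, and by (6) in Choice B,

$$b^+-b\le\bar\lambda\,u\,b^+\omega(b)\le\bar\lambda M\omega(b). \tag{15}$$

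The function $\omega$ is bounded on the possible entries below $1$, and $\omega(b)\le b$ for $b\ge1$. Therefore $b^+\le C_1\max\{1,b\}$ for some $C_1\ge1$. Suppose now that this entry sets a new record, so that $b\le\bar b_k<\bar b_{k+1}=b^+$.

(iii) If $\bar b_k\ge C_1$, then $b>1$ and $b\ge b^+/C_1$. By (15),

$$\int_{\bar b_k}^{\bar b_{k+1}}\frac{dv}{w(v)^2}\le\frac{b^+-b}{w(b)^2}\le\bar\lambda u\frac{b^+}{b}\le\bar\lambda C_1\frac qb\le\bar\lambda C_1^2\frac{q}{\bar b_k}.$$

(iv) If $b<1$, then $N(\bar b_{k+1})\le N(C_1)$. If $b\ge1$, then (15) gives

$$N(b^+)-N(b)\le\frac{(b^+-b)\,b^+}{w(b)^2}\le\bar\lambda MC_1.$$

Thus $N(\bar b_k)$ has bounded increments. □

For an admissible Choice B, every update with $\lambda\ge0$ satisfies

$$b_i^+\ge\varrho\,b_i\quad\text{for all } i, \tag{16}$$

with a fixed $\varrho\in(0,1]$. If $\tau=0$, take $\varrho=1$. If $\tau>0$, Lemma 3(ii) and (7) bound all $\omega(b_k^i)$ by a constant $\bar\omega$, and we take $\varrho=\Phi(-\tau\bar\omega)$.

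We now prove convergence without convexity. The use of the determinant follows Powell [11].

*Theorem 1: Let Assumption 1 hold, and use an admissible update with Wolfe steps.*

*(i) If (3) holds or $\tau>0$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*(ii) If $\tau>0$ and $\chi$ is bounded, then for each $\epsilon\in(0,\frac12]$ some $k\le C\epsilon^{-2}\log(1/\epsilon)$ has $\|g_k\|<\epsilon$. Here $C$ also depends on $f_0-\inf f$ and $\operatorname{diam}\chi$.*

*Proof:* (i) Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. By (12),

$$\sum_k\frac{q_k}{t_k\bar b_k}<\infty. \tag{17}$$

We first show that $\bar b_k$ is bounded. For $\tau>0$ this is Lemma 3(ii). Otherwise, (17), Lemma 3(iii) and $t_k\le M$ show that $\int_1^{\bar b_k}w^{-2}$ is bounded. By (3), so is $\bar b_k$.

It now follows from (17) that $q_k/t_k\to0$. In Choice F this is impossible, because $q_k/t_k\ge\underline b/M$.

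In Choice B, call a step *productive* if $q_k/t_k>\varrho^n/e$. On an unproductive step $t>q$, so $\lambda>0$ and (16) applies. Moreover, $t/q$ is the mean of the ratios $b_i^+/b_i$ with weights $u_ib_i/q$, so one of these ratios is at least $t/q$. Therefore

$$\log\det B_{k+1}-\log\det B_k\ge\log(t_k/q_k)+(n-1)\log\varrho\ge1. \tag{18}$$

All but finitely many steps are unproductive. Hence $\det B_k\to\infty$, which contradicts the boundedness of $\bar b_k$.

(ii) Consider the iterations before $\|g_k\|$ first falls below $\epsilon$. By (12) and Lemma 3(ii), there are $O(\epsilon^{-2})$ of them in Choice F. In Choice B, the same argument shows that $O(\epsilon^{-2})$ of them are productive.

On a productive step, (12) gives $-g_k^Ts_k\ge\alpha_k\|g_k\|^2/\|B_k\|\ge c\epsilon^2$. Since $\|s_k\|\le\operatorname{diam}\chi$, inequality (14) then gives $t_k\ge c\epsilon^2$.

If $\lambda<0$, then (6) yields

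$$u_ib_i^+\le\frac{b_i^2}{|\lambda|\,w(b_i)^2}. \tag{19}$$

The ratio $b/w(b)$ is nondecreasing and the entries are bounded. Summing (19) therefore gives $|\lambda|\le C/t\le C\epsilon^{-2}$.

By (5) when $\lambda<0$, and by (16) when $\lambda\ge0$, a productive step reduces $\log\det B_k$ by $O(\log(1/\epsilon))$. Since $\log\det B_k$ is bounded above, (18) allows only $O(\epsilon^{-2}\log(1/\epsilon))$ unproductive steps. □

The weight $w=\sqrt b$ satisfies both (3) and (7). Thus the square-root update of [3], without modification, has the nonconvex guarantee that BFGS lacks.

To obtain rates, we show that $q_k$ cannot stay small for long.

*Lemma 4: Let Assumption 2 hold, and use Choice B with any weight. Let $\delta\in(0,m/2]$ be such that an entry exceeding $m/2$ stays at least $\delta$ during any $n$ or fewer subsequent consecutive updates with $\lambda\ge0$. If $\lambda_k\le\bar\lambda$ on $n+1$ consecutive iterations, where $\bar\lambda>0$, then one of them has*

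$$q_k\ge q_*:=\min\Big\{\frac m4,\ \frac{\delta^2}{2\bar\lambda\,w(\delta)^2}\Big\}.$$

*Proof:* Suppose that $q<q_*$ on all these iterations. Then $q<t$, so $\lambda>0$ on each of them. If $b_i\ge\delta$, then

$$(\lambda u_i-\tau)\,\omega(b_i)\le\bar\lambda q\,\frac{w(b_i)^2}{b_i^2}\le\frac12,$$

and (6) gives $b_i^+\le2b_i$. These entries contribute at most $2q<m/2$ to $\sum_iu_ib_i^+\ge m$.

Hence some entry passes from below $\delta$ to above $m/2$. It then stays at least $\delta$ for the remaining iterations. This produces $n+1$ distinct indices, which is impossible. □

*Theorem 2: Let Assumption 2 hold, and use an admissible update with either line search. Then*

$$f_k-f^*\le C\,(f_0-f^*)\times\begin{cases}e^{-c\Lambda(k)},&\tau=0,\\ e^{-ck},&\tau>0.\end{cases}$$

*Proof:* Every block of $n+1$ consecutive iterations contains one with $q_k$ at least a fixed positive constant. In Choice F this holds because $q_k\ge\underline b$. In Choice B it follows from Lemma 3(i) and Lemma 4, with $\delta=\varrho^nm/2$.

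If $\tau>0$, the result follows from (13) and Lemma 3(ii).

If $\tau=0$, Lemma 3(iv) gives a constant $C_2\ge n+1$ such that $\|B_j\|\le\hat b(C_2l)$ throughout the $l$th block. Put $K=\lfloor k/(n+1)\rfloor$. The sum in (13) is at least a constant times

$$\sum_{l=1}^K\frac1{\hat b(C_2l)}\ge\frac{\Lambda(C_2(K+1))-\Lambda(C_2)}{C_2}\ge\frac{\Lambda(k)-\Lambda(C_2)}{C_2}.\qquad\square$$

The DFP-like weight $w=b$ violates (7). With a trace penalty, it nevertheless gives the safeguard-free R-linear convergence sought in [1].

*Theorem 3: Let Assumption 2 hold. Use Choice B with $a=1$, $w(b)=b$ and $\tau>0$, and either line search. Then $f_k-f^*\le Ce^{-ck}(f_0-f^*)$.*

*Proof:* Here (5) reads $1/b_i^+=1/b_i+\tau-\lambda u_i$. Summing over entries and iterations gives

$$\sum_{j<k}\lambda_j\le\operatorname{tr}B_0^{-1}+n\tau k.$$

By (19), $\lambda_j\ge-n/m$. Hence $\sum_{j<k}\max\{\lambda_j,0\}\le Kk$, where $K=\operatorname{tr}B_0^{-1}+n\tau+n/m$.

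Put $\bar\lambda=2(n+2)K$. At least half of the first $l$ blocks of $n+2$ iterations have $\lambda\le\bar\lambda$ throughout. Each update in such a block satisfies $1/b_i^+\ge\tau-\bar\lambda M/b_i^+$, that is,

$$b_i^+\le(1+\bar\lambda M)/\tau.$$

Apply Lemma 4, with $1/\delta=2/m+n\tau$, to the last $n+1$ iterations of the block. It shows that each such block contributes a fixed positive amount to the sum in (13). □

## IV. WORST-CASE TEST PROBLEMS AND APPLICATION

This section shows that condition (3) and the rate $\Lambda$ are sharp, and then applies Theorem 1. In Subsections A and B we take $\tau=0$, $B_0=I$ and $\gamma_k=s_k^Ty_k$.

Put $\theta(\beta)=w(\beta)^2/\beta^2$. This function is nonincreasing, with $\theta(1)=1$ and $|d\log\theta/d\log\beta|\le2$. Since $dN=\theta^{-1}d\log\beta$,

$$N(\beta')-N(\beta)\ge\frac{\log(\beta'/\beta)}{\theta(\beta)}\qquad(\beta'\ge\beta\ge1). \tag{20}$$

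### A. A MATCHING LOWER BOUND FOR EVERY WEIGHT

*Theorem 4: Fix any weight, either choice of update, $\varsigma_1\le\frac14$, $\varsigma_2$ and $\delta>0$. There are a function $f:\mathbb R^4\to\mathbb R$ satisfying Assumption 2 and a point $x_0$ with the following property. In the run with unit steps, every step is a strong Wolfe step, and*

$$f_k-f^*\ge\tfrac12e^{-\delta\Lambda(k)}(f_0-f^*)\qquad\text{for all }k.$$

*In particular, Armijo backtracking generates this run.*

As in [13], [14], we design the iterates first and the function afterwards. We use the following extension theorem of Azagra and Mudarra [17]; see [18] for finite sets.

*Let $F$ and $\mathbf g$ be given on a set $S\subset\mathbb R^d$. Suppose that, for some $K>0$ and all $X,X'\in S$,*

$$\mathcal D(X,X'):=F(X')-F(X)-\mathbf g(X)^T(X'-X)\ge\frac{\|\mathbf g(X')-\mathbf g(X)\|^2}{2K}. \tag{21}$$

*Then $F$ has a convex extension to $\mathbb R^d$ whose gradient is Lipschitz and equals $\mathbf g$ on $S$.*

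*Proof of Theorem 4:* Let $\varepsilon>0$ be small and put $\eta=\varepsilon^2$. We construct

$$f(X,\xi)=F(X)+\tfrac12\eta\xi^2,\qquad X\in\mathbb R^3,\ \xi\in\mathbb R.$$

Every four steps, the three entries of $B_k$ belonging to $X$ will return to $1$, while the entry $\beta$ belonging to $\xi$ will have increased. All $O(\cdot)$ terms below are uniform in $\beta\ge1$.

**Step 1: Equations for one cycle.** Put $\rho_0=\sqrt{1-\varepsilon}$. The unknowns are $Y=(\rho_1,\dots,\rho_4,\mu_0,\dots,\mu_3)$. Up to scale, $X$ will visit the points

$$\rho_0e_3,\quad\rho_1e_1,\quad-\rho_2e_1,\quad\rho_3e_2,\quad\rho_4e_3.$$

Their successive differences are

$$v_0=(\rho_1,0,-\rho_0),\quad v_1=(-\rho_1-\rho_2,0,0),\quad v_2=(\rho_2,\rho_3,0),\quad v_3=(0,-\rho_3,\rho_4).$$

Start from $b_{0,i}=1$ for $i=1,2,3$, $\beta_0=\beta$ and $z_0=1$. For $j=0,\dots,3$, define

$$\begin{aligned}b_{j+1,i}&=b_{j,i}\,\Phi\big(\mu_jv_{j,i}^2\,\omega(b_{j,i})\big),&R_j&=\Phi\big(\mu_jz_j\theta(\beta_j)\big),\\ \beta_{j+1}&=\beta_jR_j,&z_{j+1}&=z_j(1-\eta/\beta_j)^2/R_j.\end{aligned} \tag{22}$$

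We impose the eight equations

$$\sum_iv_{j,i}^2(b_{j+1,i}-b_{j,i})+z_j(R_j-\eta/\beta_j)=\pi_j\quad(j=0,\dots,3), \tag{23}$$

$$b_{4,1}=b_{4,2}=b_{4,3}=1,\qquad\rho_4^2=(1-\varepsilon)z_4, \tag{24}$$

where

$$\pi_0=b_{1,1}\rho_1(\rho_1+\rho_2),\quad\pi_1=b_{2,1}\rho_2(\rho_1+\rho_2),\quad\pi_2=b_{3,2}\rho_3^2,\quad\pi_3=b_{4,3}\rho_4^2.$$

**Step 2: Solving the equations.** At $\varepsilon=0$, a solution $Y^*$ is given by $\rho_1=\rho_2=1/\sqrt2$, $\rho_3=\rho_4=1$ and $\mu=0$. Linearize there. Use dots for first-order changes and write $\theta=\theta(\beta)$.

The first three equations of (24) become

$$\tfrac12\mu_0+2\mu_1+\tfrac12\mu_2=0,\qquad\mu_2+\mu_3=0,\qquad\mu_0+\mu_3=0.$$

Hence $\mu=\hat\mu\,(2,-1,2,-2)$ and $\sum_j\mu_j=\hat\mu$. Equation (23) for $j=3$ and the last equation of (24) become

$$2\mu_3+\dot z_3+\theta\mu_3=2\dot\rho_4=\dot z_3-\theta\mu_3-\varepsilon.$$

Therefore

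$$\hat\mu=\frac{\varepsilon}{4(1+\theta)}\ge\frac\varepsilon8. \tag{25}$$

The four equations (23) now determine $3\dot\rho_1+\dot\rho_2$, $\dot\rho_1+3\dot\rho_2$, $\dot\rho_3$ and $\dot\rho_4$. Thus the Jacobian $A(\theta)$ is invertible for every $\theta\in[0,1]$. Its inverse is bounded by compactness.

Write (23)–(24) as $\mathcal E(Y;\varepsilon,\beta)=0$. The function $\Phi$ is smooth near zero, and the weight enters (22) only in terms multiplied by some $\mu_j$. Consequently, with $h=\|Y-Y^*\|+\varepsilon$,

$$\partial_Y\mathcal E=A(\theta)+O(h),\qquad\beta\,\partial_\beta\mathcal E=O(h),$$

and the linearization error is $O(h^2)$.

The map $Y\mapsto Y-A(\theta)^{-1}\mathcal E$ is therefore a contraction of a ball of radius $O(\varepsilon)$ about $Y^*$. Its fixed point $Y(\beta)$ differs from the linearized solution by $O(\varepsilon^2)$. By the implicit function theorem it is $C^1$ in $\beta$, and

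$$Y(\beta)-Y^*=O(\varepsilon),\qquad\beta Y'(\beta)=O(\varepsilon). \tag{26}$$

By (25), for small $\varepsilon$,

$$\log(\beta_4/\beta)=\theta(\beta)\big(\hat\mu+O(\varepsilon^2)\big)\ge\varepsilon\,\theta(\beta)/10. \tag{27}$$

**Step 3: The trajectory.** Start with $\beta^{(0)}=\sigma_0=1$. In cycle $l$, use $Y(\beta^{(l)})$, and then set $\beta^{(l+1)}=\beta_4$ and $\sigma_{l+1}=\sigma_l\sqrt{z_4}$. By (20) and (27),

$$\beta^{(l)}\ge\hat b(\varepsilon l/10)\to\infty. \tag{28}$$

Let $(E_0,E_1,E_2,E_3)=(e_3,e_1,-e_1,e_2)$. For $k=4l+j$ with $0\le j\le3$, put $G_k=\sigma_l\sqrt{z_j\beta_j}$ and define

$$x_k=(\sigma_l\rho_jE_j,\ G_k/\eta),\quad B_k=\operatorname{diag}(b_j,\beta_j),\quad g_k=(-\sigma_l\operatorname{diag}(b_j)v_j,\ G_k).$$

By (22), $G_{k+1}=G_k(1-\eta/\beta_j)$. By (24), consecutive cycles fit together. Hence

$$s_k=(\sigma_lv_j,\ -G_k/\beta_j)=-B_k^{-1}g_k.$$

Since $y_k=B_ks_k-B_{k+1}s_{k+1}$, equation (2) is equivalent to

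$$s_k^T(B_{k+1}-B_k)s_k+s_k^TB_{k+1}s_{k+1}=0. \tag{29}$$

After division by $\sigma_l^2$, this is exactly (23). Also, (22) has the form (5) with $\lambda=\mu_j\|s_k\|^2/\sigma_l^2$. All entries are at least $1-O(\varepsilon)$, so the lower bound in Choice F is inactive. By Lemma 1, $B_{k+1}$ is the update computed by Algorithm 1.

**Step 4: The function.** At the point $\sigma_l\rho_jE_j$, the required gradient of $F$ is $\sigma_l\rho_jP_j(\beta^{(l)})$, where $P_j=-\operatorname{diag}(b_j)v_j/\rho_j$. By (26), $P_j=P_j^*+O(\varepsilon)$ and $\beta P_j'(\beta)=O(\varepsilon)$, with

$$P_0^*=(-\tfrac1{\sqrt2},0,1),\quad P_1^*=(2,0,0),\quad P_2^*=(-1,-\sqrt2,0),\quad P_3^*=(0,1,-1).$$

The numbers $H_j=E_j^TP_j^*$ are $1,2,1,1$. Moreover, $\|P_j^*\|\le2$, and $E_j^TP_i^*\le1/\sqrt2$ for $i\ne j$.

Fix $j$. Put $\zeta_l=\sigma_l\rho_j(\beta^{(l)})$ and $\Delta_l=\log(\beta^{(l+1)}/\beta^{(l)})>0$. Since $\sigma_l^2=G_{4l}^2/\beta^{(l)}$ and $G_k$ decreases, (26) gives $\log(\zeta_l/\zeta_{l+1})\ge\Delta_l/4$. Thus $\zeta_l\downarrow0$ and $\zeta_l-\zeta_{l+1}\ge\zeta_{l+1}\Delta_l/4$.

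Let $\psi_j$ be the piecewise linear function on $[0,\zeta_0]$ with $\psi_j(0)=0$ and $\psi_j(\zeta_l)=\zeta_l(P_j(\beta^{(l)})-P_j^*)$. Then

$$\|\psi_j(\zeta_l)-\psi_j(\zeta_{l+1})\|\le O(\varepsilon)(\zeta_l-\zeta_{l+1})+O(\varepsilon)\zeta_{l+1}\Delta_l=O(\varepsilon)(\zeta_l-\zeta_{l+1}).$$

So $\psi_j$ is $O(\varepsilon)$-Lipschitz. On the four segments obtained in this way, define

$$\mathbf g(\zeta E_j)=\zeta P_j^*+\psi_j(\zeta),\qquad F(\zeta E_j)=\int_0^\zeta E_j^T\mathbf g(vE_j)\,dv.$$

For two points on one segment, $\mathcal D\ge(\frac12-O(\varepsilon))\|X-X'\|^2$. For $X=\zeta E_i$ and $X'=\zeta'E_j$ with $i\ne j$, put $Z=\zeta^2+\zeta'^2$. Then $Z\le\|X-X'\|^2\le2Z$, and

$$\mathcal D=\tfrac12(H_i\zeta^2+H_j\zeta'^2)-\zeta\zeta'E_j^TP_i^*+O(\varepsilon)Z\ge\Big(\frac{1-1/\sqrt2}2-O(\varepsilon)\Big)Z.$$

For small $\varepsilon$, every pair of points therefore satisfies

$$\mathcal D\ge\|X-X'\|^2/16,\qquad\|\mathbf g(X)-\mathbf g(X')\|\le3\|X-X'\|.$$

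It follows that $F-\|X\|^2/32$ and $\mathbf g-X/16$ satisfy (21) with $K=256$. Extending them and adding back $\|X\|^2/32$ gives a strongly convex $F$ with a Lipschitz gradient. The resulting $f$ has the prescribed gradients $g_k$, and $f^*=f(0)=0$.

**Step 5: Line search and error.** For $j=0,1,2,3$, the relevant quantities are as follows. They are divided by $\sigma_l^2$ and are correct up to $O(\varepsilon)$.

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
|---|---|---|---|---|
| value of $F$ | $1/2$ | $1/2$ | $1/4$ | $1/2$ |
| decrease of $\eta\xi^2/2$ | $1$ | $1$ | $1$ | $1$ |
| $f_k-f_{k+1}$ | $1$ | $5/4$ | $3/4$ | $1$ |
| $-g_k^Ts_k$ | $5/2$ | $3$ | $5/2$ | $3$ |

The ratio of the last two rows is at least $3/10$, so (8) holds strictly. By (29),

$$g_{k+1}^Ts_k=s_k^T(B_{k+1}-B_k)s_k=O(\varepsilon)\sigma_l^2.$$

Thus every unit step is a strong Wolfe step when $\varepsilon$ is small.

Finally, $G_0=1$, and $\beta_j\ge\beta^{(l)}/2$ within cycle $l$. By (28),

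$$-\log G_k\le16\eta\sum_{l=0}^k\frac1{\hat b(\varepsilon l/10)}\le16\varepsilon^2+160\,\varepsilon\Lambda(k).$$

We also have $f_k\ge G_k^2/(2\eta)$ and $f_0\le1+1/(2\eta)$. The stated bound follows for small $\varepsilon$. □

Theorems 1, 2 and 4 give the main criterion.

*Corollary 1: Fix an admissible update with $\tau=0$, and let $\varsigma_1\le\frac14$. The following are equivalent, where (b)–(d) refer to all dimensions and all nonterminating runs.*

*(a) $\int_1^\infty w(b)^{-2}db=\infty$.*

*(b) Wolfe steps give $\liminf\|g_k\|=0$ whenever Assumption 1 holds.*

*(c) Wolfe steps give $f_k\to f^*$ whenever Assumption 2 holds.*

*(d) Armijo backtracking gives $f_k\to f^*$ whenever Assumption 2 holds.*

*Proof:* Theorems 1 and 2 show that (a) implies (b), (c) and (d). If (a) fails, then $\Lambda$ is bounded, and the run in Theorem 4 violates all three. □

Evaluating (11) gives Table 1.

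**TABLE 1. Worst-case error under Assumption 2 for admissible updates with $w(b)\asymp b^p$ at infinity, $\tau=0$ and $\varsigma_1\le1/4$.**

| Exponent | Example | Error after $k$ steps |
|---|---|---|
| $p=0$ | $W_k=I$ | $\exp(-\Theta(\sqrt k))$ |
| $0<p<1/2$ | $W_k=B_k^p$ | $\exp(-\Theta(k^{(1-2p)/(2-2p)}))$ |
| $p=1/2$ | square-root update [3] | $k^{-\Theta(1)}$ |
| $1/2<p\le1$ | $W_k=B_k$ | need not tend to zero |

*Remark 2: The function in Theorem 4 is not claimed to be $C^2$. However, any finite part of its run is a limit of runs on $C^\infty$ NLS problems that use the structured value (10) and have the same $\nu$ and $L$. To see this, mollify $f$ to $\tilde f$ and take the scalar residual $r=\sqrt{2(\tilde f+T)}$. As $T\to\infty$, (10) tends to $s_k^Ty_k$. The update is continuous in its data, and the line search inequalities are strict. Thus extra smoothness and the structured curvature cannot improve an error bound that depends on the objective only through $\nu$ and $L$.*

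### B. STALLING ON A LINEAR LEAST-SQUARES PROBLEM

For the weighted Frobenius norm, failure above $p=1/2$ occurs even on diagonal linear problems. On these, (10) equals $s_k^Ty_k$.

*Theorem 5: Use Choice F with $w(b)=b^p$, where $\frac12<p\le1$, and let $\varsigma_1<\frac12$. For every sufficiently large integer $D$, the function*

$$f(X,\xi)=X^2+\frac{\|\xi\|^2}{2D^2},\qquad(X,\xi)\in\mathbb R\times\mathbb R^D,$$

*has a run with strong Wolfe steps $\alpha_k=1+O(1/D)$ and $\inf_k\|g_k\|>0$.*

*Proof:* Put $\varepsilon=1/D$ and $\eta=\varepsilon^2$. We keep all components of $\xi$ equal. They share a gradient component $G_k$, a step $s_k^\xi$ and a matrix entry $\beta_k$, with $G_0=\beta_0=1$.

Prescribe the entry belonging to $X$ as $b_k=1$ for even $k$ and $b_k=1+\varepsilon$ for odd $k$. Put

$$\mu_k=\frac{b_{k+1}-b_k}{b_k^{2p}},\qquad z_k=\frac{D\beta_k(s_k^\xi)^2}{(s_k^X)^2}.$$

Equations (5) and (2) then become

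$$R_k:=\frac{\beta_{k+1}}{\beta_k}=1+\varepsilon\mu_kz_k\theta(\beta_k),\qquad b_{k+1}+z_kR_k=2+\frac{\eta z_k}{\beta_k}.$$

For $\beta_k\ge1$, these have a solution $z_k=2-b_{k+1}+O(\varepsilon^2)$. We use it to define $z_k$ and $\beta_{k+1}$ recursively. For even $k$,

$$\mu_kz_k=\varepsilon-\varepsilon^2+O(\varepsilon^3),\qquad\mu_{k+1}z_{k+1}=-\varepsilon+2p\varepsilon^2+O(\varepsilon^3).$$

Also $\beta_{k+1}\ge\beta_k$ and $\theta(\beta_{k+1})=\theta(\beta_k)(1+O(\varepsilon^2))$. Hence

$$\log(\beta_{k+2}/\beta_k)=\varepsilon^3\theta(\beta_k)\big(2p-1+O(\varepsilon)\big)>0.$$

So $\beta_k\ge1$ throughout, and (20) gives $\beta_{2l}\ge\hat b(cl)$ for some $c>0$. Since $p>\frac12$, the function $\Lambda$ is bounded. Therefore $\sum_k1/\beta_k<\infty$.

It remains to realize the values $z_k$. The direction $d_k$ has the required ratio if the $X$-component of the gradient is $h_kG_k$, where

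$$h_k=(-1)^kb_k\sqrt{D/(\beta_kz_k)}.$$

Choose $X_0$ accordingly. The relation passes from $k$ to $k+1$ if

$$1-\frac{2\alpha_k}{b_k}=\frac{h_{k+1}}{h_k}\Big(1-\frac{\alpha_k\eta}{\beta_k}\Big).$$

Since $h_{k+1}/h_k=-1+O(\varepsilon)$, this linear equation has a solution $\alpha_k=1+O(\varepsilon)$.

The exact minimizing step is $(b_k+z_k)/(2+\eta z_k/\beta_k)=1+O(\varepsilon)$. As $f$ is quadratic, $\alpha_k$ is therefore a strong Wolfe step for small $\varepsilon$. Finally, $G_k=\prod_{j<k}(1-\alpha_j\eta/\beta_j)$ has a positive limit. □

### C. APPLICATION TO THE 3DOF PLANAR MANIPULATOR

At each sampling time, the robot model in [1] minimizes $f(x)=\frac12\|\mathbf p(x)-\mathbf d\|^2$. Here $x\in\mathbb R^3$ contains the joint angles, $\mathbf p(x)\in\mathbb R^2$ is the tip of an arm with three unit links, and $\mathbf d$ is the target.

This objective is periodic, so a theory based on strong convexity does not apply to it. It does satisfy Assumption 1.

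*Corollary 2: Use an admissible update with Wolfe steps, and suppose that (3) holds or $\tau>0$. If*

$$\|\mathbf p(x_0)-\mathbf d\|<\min\big\{\,|\|\mathbf d\|-1|,\ |\|\mathbf d\|-3|\,\big\},$$

*then the algorithm either stops at the target or satisfies $\mathbf p(x_k)\to\mathbf d$.*

*Proof:* The Jacobian loses rank only when all links are parallel, and then $\|\mathbf p(x)\|\in\{1,3\}$. The hypothesis excludes these configurations from $\chi$. Thus every stationary point in $\chi$ has zero residual.

If the run is infinite, Theorem 1 gives a subsequence that converges modulo $2\pi$ to such a point. Since $f_k$ decreases, $f_k\to0$. □

## V. CONCLUSION

For admissible least-change diagonal updates without a trace penalty, and with Armijo constant at most $1/4$, one integral of the weight decides global convergence. If it diverges, Wolfe steps drive a subsequence of gradients to zero even on nonconvex problems. If it is finite, the algorithm can stall on a strongly convex problem. The same integral determines the worst-case rate under strong convexity.

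Among power weights, the square-root update of [3] is the last to converge, and the DFP-like weight lies beyond the threshold. The trace penalty, introduced to improve conditioning, is enough by itself to restore convergence.

Our constants depend on the dimension, and we have not optimized them. It remains open whether (3) is necessary for the barrier updates when the objective is a fixed $C^2$ function.
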